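# Kendall's and Spearman's correlations under two-sided tail monotonicity: an exact inequality and the relative efficiency of the tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau$ and $\rho$ be Kendall's and Spearman's coefficients of a continuous random pair in which each variable is left-tail decreasing and right-tail increasing in the other. This class contains all pairs that are stochastically increasing in both directions. For every $\rho$, the largest possible $\tau$ in the class is found explicitly. The bound replaces the inequality $1+3\tau\le(1+\rho)^2$, conjectured by Hutchinson and Lai and known to be false. It is also shown that $|3\tau-2\rho|\le\rho^2(3+\frac23\ln\frac1\rho)$ in this class, where $\frac23$ is optimal for either sign of $3\tau-2\rho$. Hence the asymptotic relative efficiency (ARE) of the Kendall and Spearman tests is $1$ along every path to independence within the class, with no smoothness or nondegeneracy assumption. The sharp worst-case rate at which the ratio of their sample sizes tends to $1$ is obtained. No three of the four monotonicity conditions suffice for the ARE to be $1$.

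## 1. Introduction

A statistician who tests independence by ranks will usually choose Kendall's statistic $T$ or Spearman's statistic $S$. When can this choice matter?

Pinelis [14] showed that Pitman's ARE of $T$ relative to $S$ equals $1$ exactly when the model satisfies a certain smoothness-and-nondegeneracy condition. His sufficient conditions for this involve derivatives in the parameter or closeness in total variation. He also constructed models with ARE equal to $9/4$ and to $\infty$. Earlier, Fredricks and Nelsen [7] had proved, under regularity assumptions, that the population coefficients satisfy $\rho/\tau\to3/2$ near independence.

Here we ask how far such assumptions can be removed when the dependence is monotone. This calls for bounds on $3\tau-2\rho$ that hold uniformly over a class of distributions.

The set of all possible pairs $(\tau,\rho)$ was determined in [16]. Under positive quadrant dependence, $0\le\rho\le3\tau$; see [12, Section 5.2]. Capéraà and Genest [3] proved that $\tau\le\rho$ if one variable is left-tail decreasing and right-tail increasing in the other. These inequalities confine the ARE only to $[1/4,9/4]$.

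For pairs in which each variable is stochastically increasing in the other, a conjecture of Hutchinson and Lai [9] included the inequalities
$$0\le3\tau-2\rho\le\rho^2. \tag{1.1}$$
They would force the ARE to be $1$, but both are false. A counterexample to the first appears among the exercises of [12, Chapter 5]. The second was disproved by Munroe, Ransford and Genest [11]. A sharp upper bound on $\tau$ in terms of $\rho$ is known for the subclass of extreme-value copulas [17]. We know of no published substitute for (1.1) on the whole class.

We obtain the exact replacement for the second inequality in (1.1), for every value of $\rho$, and an asymptotically sharp replacement for the first. Both hold in the larger class where each variable is only left-tail decreasing and right-tail increasing in the other. Thus the consequence of (1.1) for the ARE is true, although (1.1) is not. The exact minimum of $\tau$ for a given $\rho$ is not determined here.

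The main proof is a rearrangement of level sets in the manner of Pólya and Szegő [15]. It uses two isoperimetric inequalities with the same extremal sets, one of them akin to the inequality for grids in [2]. We also use a variant of a degree inequality of Ahlswede and Katona [1] and an extension of Favard's inequality [6].

Section 2 states the inequalities between $\tau$ and $\rho$. The principal result is Theorem 2.1.

Section 3 gives their consequences for the ARE and for sample sizes.

Section 4 presents three models, which show that the bounds are sharp and that no monotonicity condition can be omitted.

All proofs are in Section 5.

## 2. Kendall's and Spearman's coefficients under tail monotonicity

Let $(X,Y)$ have continuous marginals and copula $C$. Write $\bar u:=1-u$, let $\Pi(u,v):=uv$, and let
$$a:=C-\Pi$$
be the association function. Subscripts $u,v,w$ denote partial derivatives. Double integrals are over the unit square unless another domain is shown.

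The standard formulas $\rho=12\iint C-3$ and $\tau=1-4\iint C_uC_v$ (see [12, Section 5.1]) give, after integration by parts,
$$\rho=12\iint a,\qquad \Delta:=3\tau-2\rho=-12\iint a_ua_v. \tag{2.1}$$

Let $\mathcal T$ be the class of copulas such that, on $(0,1)^2$,
$$\begin{aligned}
&a/u\ \text{ is nonincreasing in }u,&\qquad&a/\bar u\ \text{ is nondecreasing in }u,\\
&a/v\ \text{ is nonincreasing in }v,&&a/\bar v\ \text{ is nondecreasing in }v.
\end{aligned} \tag{2.2}$$
The first line says that $\mathsf P(Y\le y\mid X\le x)$ is nonincreasing and $\mathsf P(Y>y\mid X>x)$ is nondecreasing in $x$. These are the tail monotonicity properties of [5]. The second line says the same with $X$ and $Y$ interchanged.

Let $\mathcal S$ be the class of copulas concave in each argument. This means that each of $X,Y$ is stochastically increasing in the other, as in (1.1). Since $a$ vanishes on the boundary of the square, $\mathcal S\subset\mathcal T$. The class $\mathcal S$ contains all copulas with densities totally positive of order two [12, Section 5.2] and all extreme-value copulas [8].

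For $0<\lambda<1$, put
$$\rho_\lambda:=\frac{3\lambda(1-\lambda^2+2\lambda\ln\lambda)}{(1-\lambda)^3},\qquad
\tau_\lambda:=\frac{2\lambda(1-\lambda+\lambda\ln\lambda)}{(1-\lambda)^2},$$
and let $\rho_0=\tau_0=0$ and $\rho_1=\tau_1=1$. Both functions are continuous on $[0,1]$, and $\rho_\lambda$ is strictly increasing; see (4.1).

**Theorem 2.1.** *Let $C\in\mathcal T$, and let $\lambda\in[0,1]$ be determined by $\rho(C)=\rho_\lambda$. Then*
$$\tau(C)\le\tau_\lambda.$$
*For every $\lambda$, equality holds for the copula*
$$C_\lambda(u,v):=uv+\min(\bar uv,\ \lambda u\bar v), \tag{2.3}$$
*which belongs to $\mathcal S$.*

For example, if $\rho=1/2$, the largest $\tau$ in either class is about $0.4225$. The bound of [3] is $0.5$, and (1.1) would give $0.4167$.

**Theorem 2.2.** *For every $C\in\mathcal T\setminus\{\Pi\}$, we have $\rho>0$ and*
$$|3\tau-2\rho|\le\rho^2\Big(3+\frac23\ln\frac1\rho\Big). \tag{2.4}$$
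*Moreover, whether $C$ ranges over $\mathcal T$ or over $\mathcal S$,*
$$\limsup_{\rho\downarrow0}\frac{3\tau-2\rho}{\rho^2\ln(1/\rho)}=\frac23,\qquad
\liminf_{\rho\downarrow0}\frac{3\tau-2\rho}{\rho^2\ln(1/\rho)}=-\frac23. \tag{2.5}$$

**Remark 2.3.** By (2.5), neither side of (1.1) can be repaired by allowing an error of a constant times $\rho^2$. By (2.4), one further logarithmic factor repairs both.

## 3. Consequences for the relative efficiency

Consider a model with parameter $\theta$ in which $\theta=0$ means independence. Let $\tau(\theta)$ and $\rho(\theta)$ be its coefficients. The null asymptotic variances of $T$ and $S$ are $4/9$ and $1$, so the ARE defined in [14] is
$$\mathsf{ARE}_{T,S}(0)=\lim_{\theta\to0}\Big(\frac{3\tau(\theta)}{2\rho(\theta)}\Big)^2. \tag{3.1}$$
The smoothness-and-nondegeneracy condition of [14, Theorem 3.2] reads $\Delta/\rho\to0$.

**Corollary 3.1.** *Suppose that the copula of $(X,Y)$ tends pointwise to $\Pi$ as $\theta\to0$. Suppose also that, for each $\theta\ne0$ near $0$, the copula of $(X,Y)$ or of $(X,-Y)$ belongs to $\mathcal T\setminus\{\Pi\}$. Then $\Delta/\rho\to0$ and $\mathsf{ARE}_{T,S}(0)=1$.*

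The model may be singular and nondifferentiable in $\theta$, and it may approach independence at any speed.

The logarithm in Theorem 2.2 is visible in the actual sample sizes. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. For a sample of size $n$, consider the rejection regions
$$\{\tfrac32\sqrt n\,T_n>z_\alpha\}\qquad\text{and}\qquad\{\sqrt n\,S_n>z_\alpha\}.$$
Let $N_T$ and $N_S$ be the least sample sizes from which on the respective powers against $C$ are at least $1-\beta$.

**Theorem 3.2.** *Uniformly over $C\in\mathcal T\setminus\{\Pi\}$, as $\rho\to0$,*
$$\frac{N_S}{N_T}=1+\frac{3\tau-2\rho}{\rho}+O(\rho). \tag{3.2}$$
*Consequently,*
$$\Big|\frac{N_S}{N_T}-1\Big|\le\frac23\,\rho\ln\frac1\rho+O(\rho).$$
*The constant $\frac23$ is optimal for either sign of $N_S-N_T$, even in $\mathcal S$.*

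## 4. Specific models of dependence

### 4.1. The model most favorable to Kendall's coefficient

The copula $C_\lambda$ has constant density above the increasing curve $\bar uv=\lambda u\bar v$, and the rest of its mass lies on that curve. It resembles the mixture models of [14, Section 5.2], with a hyperbola in place of a segment. Up to transposition, it is a maxmin copula in the sense of [13]. No novelty is claimed for the family itself, only for its extremal property.

**Proposition 4.1.** *For $0<\lambda\le1$, we have $C_\lambda\in\mathcal S$, $\rho(C_\lambda)=\rho_\lambda$ and $\tau(C_\lambda)=\tau_\lambda$. Moreover,*
$$\rho_\lambda=3\int_0^\infty G_\lambda(t)\,dt,\qquad 3\tau_\lambda-2\rho_\lambda=6\int_0^\infty t\,G_\lambda(t)\,dt, \tag{4.1}$$
*where $G_\lambda(t):=(1+t)^{-2}(1+t/\lambda)^{-2}$. As $\lambda\downarrow0$,*
$$3\tau_\lambda-2\rho_\lambda\sim\tfrac23\,\rho_\lambda^2\ln(1/\rho_\lambda).$$

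### 4.2. Models favorable to Spearman's coefficient

**Proposition 4.2.** *For each integer $k\ge1$ and each $\theta>0$, the function*
$$C(u,v):=uv+\frac{u\bar u\,v\bar v}{(k+2)\big(1+(uv/\theta)^k\big)^{1/k}}$$
*is a copula in $\mathcal S$. For fixed $k$ and $\theta\downarrow0$, we have $\rho\to0$ and*
$$3\tau-2\rho\sim-\frac23\,\frac{k}{k+2}\,\rho^2\ln\frac1\rho.$$

### 4.3. A model satisfying three of the four conditions

**Proposition 4.3.** *For any three of the conditions (2.2), there are copulas indexed by $\theta\in(0,1)$ that satisfy them, tend to $\Pi$ as $\theta\downarrow0$, and have $\tau(\theta)=\rho(\theta)=\theta^2$. The right-side ARE in this model is $9/4$.*

## 5. Proofs

We begin with facts used more than once.

Call a continuous function $f\ge0$ on $[0,1]$ *admissible* if $f(0)=f(1)=0$, $f(u)/u$ is nonincreasing, and $f(u)/\bar u$ is nondecreasing. For $0<s<1$, let $e_s(u):=\min(u/s,\bar u/\bar s)$. An admissible function satisfies
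$$f\ge f(s)\,e_s,\qquad\text{and hence}\qquad \max f\le2\int_0^1f. \tag{5.1}$$

Let $\mathcal A$ be the set of continuous functions $a$ on the square that satisfy (2.2) and
$$0\le a\le\min(u\bar v,\bar uv).$$
If $C\in\mathcal T$, then $C-\Pi\in\mathcal A$. Indeed, the upper bound is $C\le\min(u,v)$, and the lower bound holds because $a/u$ decreases to $0$.

Every $a\in\mathcal A$ is Lipschitz, and almost everywhere
$$-1\le-\frac a{\bar u}\le a_u\le\frac au\le1,\qquad -1\le-\frac a{\bar v}\le a_v\le\frac av\le1. \tag{5.2}$$
We define $\rho$ and $\Delta$ on all of $\mathcal A$ by the integrals in (2.1). Then $0\le\rho\le1$. Applying (5.1) in each variable shows that
$$a\le\rho/3, \tag{5.3}$$
and that $a>0$ on $(0,1)^2$ unless $a\equiv0$.

We shall also use the *cut criterion* of [10]. Let $G,G^*\ge0$ have equal finite integrals over $(0,\infty)$. Suppose that $G\ge G^*$ on $(0,t_0)$ and $G\le G^*$ on $(t_0,\infty)$ for some $t_0\in[0,\infty]$. Then $\int tG\le\int tG^*$. For finite $t_0$ this follows by integrating $(t-t_0)(G-G^*)\le0$. For $t_0=\infty$ the functions agree almost everywhere.

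The proofs of Propositions 4.1–4.3 come last and do not depend on the theorems.

### Proof of Theorem 2.1

Two lemmas are needed. The first contains the isoperimetric inequalities.

Let $m$ be the measure $uw\,du\,dw$ on $(0,1)^2$. A *profile* is a continuous function $\varphi\colon(0,1)\to[0,1)$ such that, for some $u_\varphi\in(0,1]$:

- $\varphi$ is $C^1$ with $\varphi'<0$ on $(0,u_\varphi)$;
- $\varphi$ tends to $0$ at $u_\varphi$ and vanishes on $[u_\varphi,1)$.

Write $m(\varphi)$ for the measure of $\{w<\varphi(u)\}$, and put
$$K(\varphi):=\int_0^{u_\varphi}\min\Big(\frac{u\varphi^2}{\bar u},\ \frac{u^2\varphi|\varphi'|}{\bar\varphi}\Big)du,\qquad
L(\varphi):=\int_0^{u_\varphi}\max\big(u\varphi^2\bar\varphi,\ u^2\bar u\,\varphi|\varphi'|\big)\,du.$$

For $P>0$, the hyperbola $uw=P\bar u\bar w$ is the graph of the profile
$$\psi_P(u):=\frac{P\bar u}{u+P\bar u}.$$
We have $|\psi_P'|=\psi_P\bar\psi_P/(u\bar u)$. So, for $\psi_P$, the two entries of the minimum coincide, and so do the two entries of the maximum. Using also $P\,\partial\psi_P/\partial P=\psi_P\bar\psi_P$, we get
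$$K(\psi_P)=\int_{\{w<\psi_P(u)\}}\frac2{\bar w}\,dm<\infty,\qquad
L(\psi_P)=P\frac{d}{dP}m(\psi_P)\in(0,\infty). \tag{5.4}$$

**Lemma 5.1.** *If $\varphi$ is a profile and $m(\varphi)=m(\psi_P)$, then*
$$K(\varphi)\le K(\psi_P)\qquad\text{and}\qquad L(\varphi)\ge L(\psi_P).$$

*Proof.* Write $\psi:=\psi_P$, with $\psi(0)=1$ and $\psi(1)=0$, and assume $\varphi\not\equiv\psi$. On $\{\varphi=\psi\}$ the derivatives agree almost everywhere, so this set contributes nothing to either difference.

The open set $\{\varphi\ne\psi\}$ is a disjoint union of intervals $I_j=(c_j,d_j)$. Let $\varepsilon_j$ be the sign of $\varphi-\psi$ on $I_j$, and let $R_j$ be the region between the two graphs over $I_j$. Both functions are nonincreasing, and they agree at each endpoint of $I_j$ lying in $(0,1)$. Hence
$$R_j\subset[c_j,d_j]\times[\psi(d_j),\psi(c_j)]. \tag{5.5}$$
The equality of measures gives
$$\sum_j\varepsilon_j\,m(R_j)=0. \tag{5.6}$$
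In particular, both signs occur.

Suppose $\varepsilon_j=1$ and $\varepsilon_i=-1$. Then either $d_j\le c_i$, or $d_i\le c_j$ and thus $\psi(c_j)\le\psi(d_i)$. In both cases,
$$0<\min\big(d_j,\psi(c_j)\big)\le\max\big(c_i,\psi(d_i)\big)<1.$$
Let $t\in(0,1)$ be the supremum of these minima over all $j$ with $\varepsilon_j=1$. By (5.5), for every index $j$, of either sign, we can choose one of the two coordinate functions, $\zeta_j\in\{u,w\}$, so that
$$\varepsilon_j(\zeta_j-t)\le0\quad\text{on }R_j. \tag{5.7}$$

Now take each of the four entries in $K$ and $L$, integrate it over $I_j$ for $\varphi$, and subtract the same integral for $\psi$. The results are $\varepsilon_j\int_{R_j}\gamma\,dm$, where, in order,
$$\gamma=\frac2{\bar u},\qquad\frac2{\bar w},\qquad2-3w,\qquad2-3u.$$
For the first and third entries, this is Fubini's theorem on vertical sections. For the other two, substitute $w=\varphi(u)$ or $w=\psi(u)$. This gives the integrals of $w\chi^2/\bar w$ and $w\chi^2\bar\chi$ over $(\psi(d_j),\psi(c_j))$, where $\chi(w)$ is the corresponding inverse function. The inverse of $\varphi$ is taken to be $0$ for $w\ge\varphi(0+)$. Fubini's theorem on horizontal sections then applies.

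An integral of a minimum is at most the integral of either entry, and the entries coincide for $\psi$. So, by (5.7), the contribution of $I_j$ to $K(\varphi)-K(\psi)$ is at most
$$\varepsilon_j\int_{R_j}\frac{2}{1-\zeta_j}\,dm\le\frac2{1-t}\,\varepsilon_j\,m(R_j).$$
Likewise, its contribution to $L(\varphi)-L(\psi)$ is at least
$$\varepsilon_j\int_{R_j}(2-3\zeta_j)\,dm\ge(2-3t)\,\varepsilon_j\,m(R_j).$$
Summing over $j$ and using (5.6) proves both inequalities. ∎

The second lemma solves the extremal problem that will remain after rearrangement.

**Lemma 5.2.** *Let $g\colon(0,\infty)^2\to(0,\infty)$ be nondecreasing in each argument and homogeneous of degree $1$, with $g(p,q)\le\min(p,q)$. Let $U,V$ be independent, each with density $2u$ on $(0,1)$, and put $Z:=g(\bar U/U,\bar V/V)$. If $3\mathsf EZ=\rho_\lambda$, then*
$$3\mathsf EZ^2\le3\tau_\lambda-2\rho_\lambda.$$

*Proof.* Let $G(t):=\mathsf P(Z>t)$. The variable $\bar U/U$ has density $2(1+p)^{-3}$. So, by homogeneity,
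$$G(t)=\iint_{\{g>1\}}\frac{4t^2\,dp\,dq}{(1+tp)^3(1+tq)^3}>0.$$
Differentiating under the integral sign gives
$$tG'(t)=\mathsf E\,(3U+3V-4)\,\mathbf 1\{Z>t\}. \tag{5.8}$$

Fix $t>0$, and put $c:=1/(1+t)$. On $\{Z>t\}$ we have $U,V<c$. In the coordinates $x=(U/c)^2$ and $y=(V/c)^2$, this event is therefore a set $B\subset(0,1)^2$ of area $|B|=G(t)/c^4$. The set $B$ is closed under decreasing either coordinate.

Let $\ell_1(y)\le1$ and $\ell_2(x)\le1$ be the lengths of its horizontal and vertical sections. Then
$$\iint_B(\sqrt x+\sqrt y)=\frac23\iint_B\big(\sqrt{\ell_1}+\sqrt{\ell_2}\big)
\le\frac23\iint_B\big(1+\sqrt{\ell_1\ell_2}\big)\le\frac23\big(|B|+|B|^{3/2}\big).$$
The last step is the Cauchy–Schwarz inequality, since $\ell_1(y)\ell_2(x)$ has integral $|B|^2$ over the unit square.

The left side, multiplied by $c^5$, equals $\mathsf E(U+V)\mathbf 1\{Z>t\}$. Thus (5.8) yields
$$tG'\le-4G+2cG+2G^{3/2}/c.$$
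Put $r(t):=c/\sqrt G-1$. Since $tc'=-c(1-c)$,
$$tr'\ge\frac c{\sqrt G}\Big(-(1-c)+2-c-\frac{\sqrt G}c\Big)=r.$$
So $\Lambda(t):=r(t)/t$ is nondecreasing, and
$$G(t)=(1+t)^{-2}\big(1+t\Lambda(t)\big)^{-2},\qquad\text{with }1+t\Lambda(t)>0.$$
It follows that $G\ge G_\lambda$ as long as $\Lambda(t)\le1/\lambda$, and $G\le G_\lambda$ afterwards. By hypothesis and (4.1), $\int G=\int G_\lambda$. The cut criterion now gives
$$3\mathsf EZ^2=6\int_0^\infty tG\le6\int_0^\infty tG_\lambda=3\tau_\lambda-2\rho_\lambda.\qquad∎$$

We return to the theorem. The case of equality is Proposition 4.1, together with $C_0=\Pi$. It remains to show that, for nonzero $a\in\mathcal A$,
$$\rho(a)=\rho_\lambda\quad\Longrightarrow\quad\Delta(a)\le3\tau_\lambda-2\rho_\lambda. \tag{5.9}$$

*Step 1: smoothing.* Put $w:=1-v$ and
$$b(u,w):=\frac{a(u,1-w)}{uw}.$$
Regard $H:=-\ln b$ as a function of $\xi:=\ln(u/\bar u)$ and $\eta:=\ln(w/\bar w)$. The condition $a\in\mathcal A\setminus\{0\}$ says exactly that $H$ is nondecreasing and $1$-Lipschitz in each variable and that $H\ge\max(0,\xi+\eta)$.

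Let $\kappa_\epsilon$ be a standard even mollifier, and set
$$H^\epsilon:=(1-\epsilon)\,H*\kappa_\epsilon+\epsilon\ln\big[(1+e^\xi)(1+e^\eta)\big].$$
This function has the same properties, so it defines some $a^\epsilon\in\mathcal A$. As $\epsilon\downarrow0$, we have $a^\epsilon\to a$ pointwise and $\nabla a^\epsilon\to\nabla a$ almost everywhere. By (5.2) and dominated convergence, $\rho(a^\epsilon)\to\rho(a)$ and $\Delta(a^\epsilon)\to\Delta(a)$.

The bound in (5.9) is continuous in $\rho$, so it suffices to treat $a^\epsilon$. We may therefore assume that $b$ is smooth and
$$0<-b_u\le\frac b{u\bar u},\qquad0<-b_w\le\frac b{w\bar w},\qquad
0<b\le\min\Big(1,\ \frac{\bar u\bar w}{uw},\ (\bar u\bar w)^\epsilon\Big). \tag{5.10}$$

*Step 2: level curves.* Let $A:=uwb$, so that $\Delta/12=\iint A_uA_w$. Integrate the identity
$$(A_u-A/u)(A_w-A/w)=u^2w^2b_ub_w.$$
All terms are bounded, and the cross terms vanish because $\int AA_u\,du=\int AA_w\,dw=0$. We obtain
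$$\frac\rho{12}=\int b\,dm,\qquad\frac\Delta{12}=\iint u^2w^2b_ub_w-\int b^2\,dm. \tag{5.11}$$

Let $s_0:=\sup b$ and $0<s<s_0$. By (5.10), the set of $u$ with $b(u,0+)>s$ is an open interval $(0,u_s)$ with $u_s<1$. On this interval, the equation $b(u,\varphi_s(u))=s$ defines a smooth function with $\varphi_s'=-b_u/b_w<0$. This function tends to $0$ at $u_s$, since a positive limit would give $b(u_s,0+)>s$. Extended by zero, $\varphi_s$ is a profile, and $\{b>s\}$ is the region below its graph.

On that graph, $|b_u|=|b_w||\varphi_s'|$. So (5.10) gives
$$\frac{|b_u|}s\le\min\Big(\frac1{u\bar u},\ \frac{|\varphi_s'|}{\varphi_s\bar\varphi_s}\Big),\qquad
\frac s{|b_w|}\ge\max\big(\varphi_s\bar\varphi_s,\ u\bar u|\varphi_s'|\big).$$
Change variables from $(u,w)$ to $(u,s)$, where $s=b(u,w)$. The first inequality yields
$$\iint u^2w^2b_ub_w=\int_0^{s_0}\!\!\int_0^{u_s}u^2\varphi_s^2\,|b_u|\,du\,ds\le\int_0^{s_0}sK(\varphi_s)\,ds. \tag{5.12}$$
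The same change of variables and the second inequality yield
$$m(\varphi_s)=\int_s^{s_0}\nu(s')\,ds',\qquad\text{where}\quad
\nu(s):=\int_0^{u_s}\frac{u\varphi_s}{|b_w|}\,du\ge\frac{L(\varphi_s)}s. \tag{5.13}$$

*Step 3: rearrangement.* Define $P(s)$ by $m(\psi_{P(s)})=m(\varphi_s)$. By (5.4) and (5.13), $P$ is a locally absolutely continuous, decreasing bijection of $(0,s_0)$ onto $(0,\infty)$. By Lemma 5.1, for almost all $s$,
$$-\frac{sP'(s)}{P(s)}=\frac{s\,\nu(s)}{L(\psi_{P(s)})}\ge\frac{L(\varphi_s)}{L(\psi_{P(s)})}\ge1.$$
Thus $sP(s)$ is nonincreasing. Also, $b\le\bar u\bar w/(uw)$ gives $\varphi_s\le\psi_{1/s}$, and hence $P(s)\le1/s$.

Let $f$ be the inverse function of $P$. We have shown that
$$f\text{ is decreasing},\qquad xf(x)\text{ is nondecreasing},\qquad0<f(x)\le\min(1,1/x). \tag{5.14}$$
Put
$$b^*(u,w):=f\Big(\frac{uw}{\bar u\bar w}\Big).$$
The set $\{b^*>s\}$ is the region below $\psi_{P(s)}$, so $b^*$ and $b$ have the same distribution under $m$. By Lemma 5.1 and (5.4),
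$$\int_0^{s_0}sK(\varphi_s)\,ds\le\int_0^{s_0}\!\int_{\{b^*>s\}}\frac{2s}{\bar w}\,dm\,ds=\int\frac{(b^*)^2}{\bar w}\,dm.$$
Together with (5.11) and (5.12), this gives
$$\rho=12\int b^*\,dm,\qquad\Delta\le12\int(b^*)^2\,\frac w{\bar w}\,dm. \tag{5.15}$$

*Step 4: conclusion.* Let $g(p,q):=qf(q/p)$. By (5.14), $g$ satisfies the assumptions of Lemma 5.2. Returning to $v=1-w$, we have
$$g(\bar u/u,\bar v/v)=(\bar v/v)\,b^*,\qquad dm=u\bar v\,du\,dv.$$
So (5.15) says that $\rho=3\mathsf EZ$ and $\Delta\le3\mathsf EZ^2$. Lemma 5.2 gives (5.9), and Theorem 2.1 is proved. ∎

### Proof of Theorem 2.2

The next lemma is Favard's inequality [6], with concavity weakened to admissibility.

**Lemma 5.3.** *If $f$ is admissible and $h:=2\int_0^1f$, then $\int_0^1f^2\le h^2/3$.*

*Proof.* Assume $f\not\equiv0$. For $0<y\le\max f$, let $\ell(y)$ be the length of $\{f<y\}$. Take $0<r<1$ and a component $(c,d)$ of $\{f<y\}\cap(0,1)$.

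If $d<1$, then $f(d)=y$, so $f(u)\ge yu/d$ on $(c,d)$. The part of $(c,d)$ where $f<ry$ therefore has length at most $(rd-c)_+\le r(d-c)$. If $d=1$, then $c>0$, and the reflected argument gives the same bound $r(d-c)$. Hence $\ell(ry)\le r\ell(y)$; that is, $\ell(y)/y$ is nondecreasing.

Let $G(y)$ be the length of $\{f\ge y\}$, and let $G^*(y):=(1-y/h)_+$. Both have integral $h/2$. For $y\le\max f$, we have $y\le h$ by (5.1), and
$$G(y)-G^*(y)=y\Big(\frac1h-\frac{\ell(y)}y\Big).$$
For larger $y$, $G(y)=0$. So the cut criterion applies, and $\int f^2=2\int yG\le2\int yG^*=h^2/3$. ∎

Let $C\in\mathcal T\setminus\{\Pi\}$. Then $\rho>0$ by (5.3). By (5.2), the formula
$$a_u=(a+\bar ua_u)-(a-ua_u)$$
represents $a_u$ as a difference of nonnegative functions. Integration by parts gives
$$\int_0^1a\,(a+\bar ua_u)\,du=\int_0^1a\,(a-ua_u)\,du=\frac32\int_0^1a^2\,du.$$
Since $-a/\bar v\le a_v\le a/v$, it follows that, for almost all $v$,
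$$\Big|\int_0^1a_ua_v\,du\Big|\le\frac32\Big(\frac1v+\frac1{\bar v}\Big)\int_0^1a^2\,du.$$
Put $h(v):=2\int_0^1a(u,v)\,du$. By Lemma 5.3,
$$|\Delta|\le6\int_0^1\frac{h(v)^2}{v\bar v}\,dv=6\int_0^{1/2}\frac{h(v)^2+h(\bar v)^2}{v\bar v}\,dv. \tag{5.16}$$

The function $h$ is admissible, and $h(v)\le v\bar v$. By (5.1), also $h\le\delta$, where $\delta:=2\int h=\rho/3$.

Fix $v\in(0,1/2)$, and write $p:=h(v)$ and $q:=h(\bar v)$. By (5.1), for $0<x<1$,
$$h(x)\ge\max\big(pe_v(x),\,qe_{\bar v}(x)\big)\ge pe_v(x)+qe_{\bar v}(x)-\frac{\min(p\bar x,qx)}{\bar v}.$$
Integrating in $x$ gives
$$\delta\ge p+q-\frac{pq}{\bar v(p+q)}\ge0.$$
Squaring, we get $\delta^2\ge(p+q)^2-2pq/\bar v$. Since $pq\le\delta^2$, this implies
$$p^2+q^2\le\delta^2(1+2v/\bar v).$$

Use this bound in (5.16) for $v>\delta$, and use $h\le v\bar v$ for $v\le\delta$. Then
$$\frac{|\Delta|}6\le\int_0^\delta2v\,dv+\delta^2\int_\delta^{1/2}\Big(\frac1{v\bar v}+\frac2{\bar v^2}\Big)dv\le\delta^2\Big(3+\ln\frac1\delta\Big).$$
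As $\delta=\rho/3$ and $\frac23(3+\ln3)<3$, this proves (2.4).

The first relation in (2.5) now follows from Proposition 4.1. The second follows from Proposition 4.2 on letting $k\to\infty$. ∎

### Proof of Corollary 3.1

By dominated convergence, $\rho(\theta)\to0$. Replacing $Y$ by $-Y$ changes the signs of both $\tau$ and $\rho$. So (2.4) gives
$$|\Delta/\rho|\le|\rho|\big(3+\tfrac23\ln(1/|\rho|)\big)\to0.$$
Since $3\tau/(2\rho)=1+\Delta/(2\rho)$, the limit (3.1) equals $1$. ∎

### Proof of Theorem 3.2

In this proof, $(U,V)$ has distribution function $C$. Put
$$\sigma_T^2:=16\operatorname{Var}\big(2C(U,V)-U-V\big),$$
$$\sigma_S^2:=144\operatorname{Var}\Big(\bar U\bar V+\int_0^1C(U,y)\,dy+\int_0^1C(x,V)\,dx\Big).$$
We use the following bound, derived from [4] in the proof of [14, Proposition 3.1]. Let $(W_n,\mu,\sigma)$ be $(T_n,\tau,\sigma_T)$ or $(S_n,\rho,\sigma_S)$, with $\sigma>0$ and $n\ge3$. Then, for an absolute constant $c_0$,
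$$\sup_x\Big|\mathsf P\Big(\frac{\sqrt n(W_n-\mu)}\sigma\le x\Big)-\Phi(x)\Big|\le\frac{c_0}{\sigma^3\sqrt n}. \tag{5.17}$$

Let $D:=(U-\frac12)(V-\frac12)$. By (5.3),
$$\sigma_T=8\sqrt{\operatorname{Var}D}+O(\rho),\qquad\sigma_S=12\sqrt{\operatorname{Var}D}+O(\rho).$$
For any fixed polynomial $f$, we have $\int f\,d(C-\Pi)=\iint af_{uv}=O(\rho)$. Hence $\operatorname{Var}D=\frac1{144}+O(\rho)$. It follows that $\sigma=\sigma_0+O(\rho)$, where $\sigma_0=\frac23$ for $T$ and $\sigma_0=1$ for $S$. By (2.4), $\mu/\sigma_0\sim\rho$ in both cases.

Put $x_n:=\sqrt n\,\mu/\sigma_0$ and $z:=z_\alpha+z_\beta>0$. If $x_n\ge z/2$, then $n^{-1/2}=O(\rho)$, and by (5.17) the power is
$$\Phi\big((x_n-z_\alpha)\sigma_0/\sigma\big)+O(\rho).$$
Therefore there is a constant $c_1=c_1(\alpha,\beta)$ such that, for all small $\rho$:

- the power exceeds $1-\beta$ whenever $x_n\ge z+c_1\rho$;
- the power is below $1-\beta$ whenever $z/2\le x_n\le z-c_1\rho$.

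Consecutive values of $x_n$ differ by $O(\rho)$. Hence both $\frac32\tau\sqrt{N_T}$ and $\rho\sqrt{N_S}$ equal $z+O(\rho)$, and
$$\frac{N_S}{N_T}=\Big(1+\frac\Delta{2\rho}\Big)^2\big(1+O(\rho)\big).$$
By (2.4), $(\Delta/\rho)^2=O(\rho)$, which gives (3.2). The remaining assertions follow from Theorem 2.2. ∎

### Proof of Proposition 4.1

The function $C_\lambda=\min\big(v,\,u(v+\lambda\bar v)\big)$ has the boundary values of a copula. Its derivative in $u$ is
$$(v+\lambda\bar v)\,\mathbf 1\{u<v/(v+\lambda\bar v)\},$$
which is nondecreasing in $v$. So $C_\lambda$ is a copula. In each argument it is a minimum of two affine functions, so it belongs to $\mathcal S$.

For $a=\min(\bar uv,\lambda u\bar v)$, we have $(a_u-a/u)(a_v-a/v)=0$ almost everywhere. Integrating this identity gives $\Delta=12\iint a^2/(uv)$.

Let $U,V$ be as in Lemma 5.2, and put $Z:=\min(\bar U/U,\lambda\bar V/V)$. Then $\rho=3\mathsf EZ$, $\Delta=3\mathsf EZ^2$, and $\mathsf P(Z>t)=G_\lambda(t)$. So $\rho(C_\lambda)$ and $\Delta(C_\lambda)$ equal the two right sides in (4.1). Partial fractions give $\rho(C_\lambda)=\rho_\lambda$ and, for $\lambda<1$,
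$$\Delta(C_\lambda)=\frac{6\lambda^2\big((1+\lambda)\ln(1/\lambda)-2(1-\lambda)\big)}{(1-\lambda)^3}=3\tau_\lambda-2\rho_\lambda.$$
For $\lambda=1$, both right sides in (4.1) equal $1$. As $\lambda\downarrow0$, we have $\rho_\lambda\sim3\lambda$ and $\Delta(C_\lambda)\sim6\lambda^2\ln(1/\lambda)$. ∎

### Proof of Proposition 4.2

Write $a=\kappa\,\bar u\bar v\,\omega(z)$, where
$$z:=uv,\qquad\kappa:=\frac1{k+2},\qquad\omega(z):=z\big(1+(z/\theta)^k\big)^{-1/k}.$$
Then $\omega'(z)=\big(1+(z/\theta)^k\big)^{-1-1/k}$, and
$$0\le\omega'\le1,\qquad-(k+1)\le z\omega''\le0,\qquad z\omega'\le\omega\le\theta.$$
The function $a$ vanishes on the boundary of the square, and
$$a_{uv}=\kappa\big[\omega+(\bar u\bar v-\bar uv-u\bar v)\,\omega'+\bar u\bar v\,z\omega''\big]\ge-\kappa(k+2)=-1.$$
So $C$ is a copula. Also, $a_{uu}=\kappa\bar v(\bar uv^2\omega''-2v\omega')\le0$. By symmetry, $C\in\mathcal S$.

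As $\theta\downarrow0$, we have $\omega(z)/\theta\to1$ boundedly for $z>0$. Hence $\rho\sim3\kappa\theta$. Next,
$$\kappa^{-2}a_ua_v=\bar u\bar v\big[\bar u\bar v\,z\omega'^2-(\bar uv+u\bar v)\,\omega\omega'+\omega^2\big].$$
This differs from $z\omega'^2$ by at most $3\theta(u+v)\omega'+\theta^2$. The integral of that error is at most $7\theta^2$, because $\iint v\,\omega'(uv)=\int_0^1\omega\le\theta$. Finally,
$$\begin{aligned}
\iint z\omega'^2&=\int_0^1z\,\omega'(z)^2\ln\frac1z\,dz\\
&\sim\theta^2\ln\frac1\theta\int_0^\infty\frac{s\,ds}{(1+s^k)^{2+2/k}}
=\frac{k}{2(k+2)}\,\theta^2\ln\frac1\theta.
\end{aligned}$$
Substituting in (2.1) and using $\rho\sim3\kappa\theta$ proves the claim. ∎

### Proof of Proposition 4.3

Let $U$ be uniform on $(0,1)$. Independently of $U$, with probability $\theta$ put $V:=\theta U$. Otherwise take $V$ uniform on $(\theta,1)$ and independent of $U$. Then $V$ is uniform on $(0,1)$, and
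$$a(u,v)=\big(\min(\theta u,v)-uv\big)\,\mathbf 1\{v\le\theta\}.$$
This function is concave in $u$, and $a/v$ is nonincreasing in $v$. So the first three conditions in (2.2) hold. Also $0\le a\le\theta$, so the copula tends to $\Pi$.

For $v\le\theta$, we have $a(u,v)=\theta\,(C_1-\Pi)(u,v/\theta)$. Hence (2.1) gives $\rho=\Delta=\theta^2$, and so $\tau=\theta^2$.

The maps $(U,V)\mapsto(V,U)$ and $(U,V)\mapsto(\bar U,\bar V)$ preserve $\tau$ and $\rho$. They generate a group that permutes the four conditions transitively, which gives the other three cases. ∎
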